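# The long-run cost of mean cuts in active embedding search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a user's ideal point in $\mathbb R^d$ is sought by paired comparisons, and that every bisecting hyperplane passes through the posterior mean instead of the median. Canal, Massimino, Davenport and Rozell proposed such a strategy (MCMV) as a cheap substitute for their equiprobable strategy (EPMV). They showed that, as noise vanishes, each response has probability at least $1/e$ and each query gains at least $0.949$ bit. We ask how far these bounds can be improved over a long search.

For a fixed user they cannot be improved. We give a pool of pairs on which MCMV, started from the uniform prior on the cube, attains them up to $o(1)$ as $d\to\infty$ at every query after an initial phase. The worst-case ratio between the query complexities of MCMV and EPMV is therefore exactly $1/\log_2\frac{e}{e-1}=1.511\ldots$.

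On average over users the information bound can be improved: every mean-cut scheme gains at least $0.955$ bit per query in the long run. This constant cannot be raised above $0.99$, and on some pools the Bayesian mean squared error of MCMV is exponentially larger than that of EPMV.

## 1 Introduction

We consider *pairwise search*, in which a user is a point $w$ in an embedding of items and reports which of two items is closer to $w$. Each comparison tests $w$ against a hyperplane. Canal et al. [1] give two rules for choosing it. Both take the normal in a direction of largest posterior variance. The equiprobable, max-variance rule (EPMV) then makes the two responses equally likely. The mean-cut, max-variance rule (MCMV) cuts through the posterior mean, so it needs only two posterior moments.

The guarantee for MCMV in [1, Proposition 3.6] concerns a single query. Its constants are those of an exponential marginal, which a mean cut splits 63 to 37. There is good reason to expect better constants over a long search. The prior is symmetric, so the first cut is perfectly balanced. Moreover, when the likelier response occurs, a cut destroys the exponential shape, and the next cut in that direction splits 54 to 46. One might guess that the badly skewed directions run out after about $d$ such responses.

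*The main contribution of this work is an example in which they never run out.* In a fixed dimension, the cuts made by MCMV keep restoring nearly exponential marginals, and the max-variance rule keeps selecting them. The search then takes 51% more queries than EPMV, which is the largest loss possible.

This cannot happen for a typical user. A very unbalanced cut shrinks the covariance determinant faster, in expectation, than it shrinks the entropy, and the two quantities cannot drift far apart. We use this to improve the information bound of [1], and we give two further examples that limit any additional improvement.

## 2 Background

### 2.1 Observation model

We use the model of [1], translated so that $W$ is uniform on $[0,1]^d$, with $d\ge2$. Query $i$ is a hyperplane $(a_i,b_i)$ determined by the earlier responses $y^{i-1}$. Its response satisfies
$$P(Y_i=1\mid W=w,\,y^{i-1})=f\big(k_i(a_i^Tw-b_i)\big),\qquad f(x)=1/(1+e^{-x}).$$
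All posteriors are log-concave. In the *noiseless* setting $k_i=\infty$, we have $Y_i=\mathbf 1\{a_i^TW>b_i\}$, and the posterior after $n$ queries is uniform on a convex cell $K_n$.

Let $\Sigma_n$ be the posterior covariance and $h_n$ the posterior entropy in nats. Write $\sigma_i^2=a_i^T\Sigma_{i-1}a_i$, let $I_n=I(W;Y^n)$ in bits, and let $h_b$ be the binary entropy in bits. As in [1], the search stops at
$$T_\varepsilon=\min\{n:|\Sigma_n|^{1/d}<\varepsilon\},\qquad 0<\varepsilon<1/12 .$$
Lemma 3.1 of [1], and the proof of Theorem 3.2 there, give for every estimator $\widehat W_n$
$$\tfrac12\ln|\Sigma_n|-O_d(1)\le h_n\le\tfrac12\ln|\Sigma_n|+\tfrac d2\ln(2\pi e),\tag{1}$$
$$\mathbb E\|W-\widehat W_n\|^2\ge\frac d{2\pi e}\,2^{-2I_n/d}.\tag{2}$$

A query is a *mean cut* if $b_i=a_i^T\mathbb E[W\mid y^{i-1}]$. Given a set $\mathcal A$ of directions, *$\mathcal A$-MCMV* makes a mean cut along an $a\in\mathcal A$ that maximizes $a^T\Sigma_{i-1}a/\|a\|^2$, with ties broken arbitrarily. *$\mathcal A$-EPMV* chooses its direction by the same criterion and makes the responses equiprobable.

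Under the normalized noise model of [1], these rules exactly maximize that paper's utilities $\eta_2$ and $\eta_1$, for every tradeoff parameter, over the pool of all pairs whose difference is parallel to a member of $\mathcal A$. When $\mathcal A$ contains every direction, we call the rules *unconstrained*. Posterior moments are exact throughout. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.2 Related work

Chumbalov et al. [2] and Nadagouda et al. [3] also cut through the posterior mean along a principal axis. They derive this rule from a Gaussian belief, for which mean and median coincide, so the loss studied here does not appear. The analyses of partition trees in [4, 5] give convergence exponents up to constant factors, which is too coarse to detect it.

Noiseless mean cuts are also the cuts of the center-of-gravity method [6, 7]. Its standard analysis, still used in recent work [8], multiplies Grünbaum's factor $1-1/e$ [9] over all steps. A high-dimensional cone shows that this factor is sharp for one cut, and a product of exponentials shows it for $d$ cuts. For arbitrarily long runs, the general lower bound of Basu and Oertel [10] retains a factor $1/2$ per step. Zhou [11] asks, for the related John ellipsoid method, whether consecutive cuts obey a better bound than single ones. We know of no published example that sustains Grünbaum's factor indefinitely. In those works an oracle supplies the directions, whereas here the algorithm chooses them.

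Three borrowed tools are essential below. Our covariance bound uses the logarithmic change of variables that Cordero-Erausquin, Fradelizi and Maurey [12] applied to unconditional bodies. The reduction to two-sided exponentials is due to Melbourne, Roysdon, Tang and Tkocz [13], following a related reduction by Eitan [14]. The example with rate $0.99$ uses Klartag's central limit theorem [15].

## 3 Query selection at the posterior mean

We first fix the user and then average over users. Proofs are collected in the supplementary material.

### 3.1 Stopping time for a fixed user

Put
$$\tau_\varepsilon=\frac d2\log_2\frac1\varepsilon,\qquad R=\frac1{\log_2\frac e{e-1}}=1.511\ldots$$
Without noise, equiprobable queries give $\operatorname{vol}K_n=2^{-n}$, while mean cuts give $\operatorname{vol}K_n\le(1-1/e)^n$. By (1), every user has
$$T_\varepsilon=\tau_\varepsilon+O_d(1)\ \text{ under EPMV},\qquad T_\varepsilon\le R\,\tau_\varepsilon+O_d(1)\ \text{ under mean cuts}.\tag{3}$$
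The question is whether $R$ can be lowered for MCMV.

### 3.2 Example 1: Unbalanced at every query

Let $\mathbf 1$ be the all-ones vector, and define
$$\mathcal A_d=\{e_j+d^{-3/4}\mathbf 1:1\le j\le d\},\qquad \delta=d^{-1/4}\ln^2d,\qquad n_0=\lceil3d\ln(16\ln d)\rceil .$$
These directions are small perturbations of the coordinate axes. Along the axes themselves, every mean cut would be perfectly balanced.

**Theorem 3.1.** *Let $d$ be sufficiently large, and run noiseless $\mathcal A_d$-MCMV for the user $w=0$. Then every response is $0$, and for every $i>n_0$,*
$$\frac1e\le P(Y_i=1\mid y^{i-1})\le\frac1e+C\delta,\qquad \frac{a_i^T\Sigma_{i-1}a_i}{\|a_i\|^2}\ge(1-C\delta)\,\lambda_{\max}(\Sigma_{i-1}).$$

Every late query on this run thus gains only $h_b(1/e)+O(\delta)$ bits, so both limiting constants of [1, Proposition 3.6] are sharp along an infinite search. The second inequality shows that the pool does not deprive MCMV of variance: its directions nearly maximize variance over the whole sphere. Over any finite horizon, the same conclusions hold for all sufficiently large finite noise constants (Section A.1).

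The example works because each cut behaves differently at two scales. At the scale of the whole cell, the term $d^{-3/4}\mathbf 1^Tw$ dominates $w_j$. All cuts are then nearly parallel, so the cell stays close to a simplex, whose coordinates are nearly exponential. At the scale of posterior fluctuations, $w_j$ dominates, so the cut splits the mass as a cut of one exponential coordinate would.

**Corollary 3.1.** *The supremum of $\liminf_{\varepsilon\to0}T_\varepsilon/\tau_\varepsilon$ for noiseless $\mathcal A$-MCMV, over dimensions, direction sets and users, is exactly $R$.*

*Proof.* The upper bound is (3). In Theorem 3.1, $\operatorname{vol}K_n\ge e^{-n_0}(1-1/e-C\delta)^n$. By (1), the lower limit is at least $R-C\delta$. ∎

A smaller gap remains when all hyperplanes are allowed.

**Proposition 3.2.** *There is a uniform prior on a planar quadrilateral, and a user, for which every cut of noiseless unconstrained MCMV keeps the fraction $\theta=(35+\sqrt{145})/90=0.5226\ldots$ of the cell. The top eigenvalue is simple at every step. In particular, $T_\varepsilon/\tau_\varepsilon\to1/\log_2(1/\theta)>1.068$.*

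### 3.3 Information gain over many queries

Summing the bound of [1] gives $I_n\ge h_b(1/e)\,n$ in the noiseless setting, where $h_b(1/e)=0.9490\ldots$. By Theorem 3.1, a dimension-free bound on each query separately cannot do better, even late in the search. We instead track entropy and posterior volume together. For a scalar $X$ and a response $Y$, let
$$D(X;Y)=\ln\operatorname{sd}(X)-\mathbb E\ln\operatorname{sd}(X\mid Y).$$

**Lemma 3.3.** *Let $X$ be log-concave with mean zero, and let $Y=\mathbf 1\{X>0\}$. With $H(Y)$ in nats,*
$$0.97\,H(Y)+0.03\,D(X;Y)\ge0.662 .$$

For an exponential variable, $H(Y)\approx0.658$ but $D(X;Y)\approx0.801$. The lemma says that every cut of low entropy is compensated in this way.

**Theorem 3.4.** *Every mean-cut scheme satisfies*
$$I_n\ge0.955\,n-0.008\,d-6\sum_{i=1}^n\mathbb E\frac1{k_i\sigma_i}.$$
*In the noiseless setting, $\mathbb E\,T_\varepsilon\le1.048\,\tau_\varepsilon+O_d(1)$.*

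Thus $h_b(1/e)$ is not the long-run constant, although it is the correct constant along individual runs.

### 3.4 Example 2: Losing information on average

It remains to ask whether the long-run rate is a full bit. It need not be, even for MCMV.

**Theorem 3.5.** *In the noiseless setting, the following hold.*

*(a) For all sufficiently large $d$, some mean-cut scheme has $I_n\le0.99\,n+2$ for every $n$.*

*(b) Let $d=2$ and $\mathcal A=\{e_2,\ e_1+\gamma e_2,\ e_1-\gamma e_2\}$, with $\gamma>0$ sufficiently small. Every query of $\mathcal A$-MCMV has normalized variance at least $(1-C\gamma)\lambda_{\max}$, yet every estimator based on its responses satisfies*
$$\mathbb E\|W-\widehat W_n\|^2\ge c\,2^{-(1-c\gamma^2)n}.$$
*Under $\mathcal A$-EPMV, the posterior mean satisfies $\mathbb E\|W-\widehat W_n\|^2\le C\,2^{-n}$.*

Part (b) separates the two strategies under the prior and the error criterion of [1].

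## 4 Discussion

Replacing the median by the mean costs at most 4.8% more queries on average in the noiseless limit. For an individual user it can cost 51%, and no more. The guarantees for EPMV therefore transfer to MCMV with a small loss in the Bayesian sense, and with the full Grünbaum loss user by user.

These results have limits. Theorem 3.1 needs very large $d$, and its slow user sits at a vertex of the cube, although every user in $K_n$ gives the same first $n$ responses. The sharp factor is proved for the pool version of MCMV. For the exact principal eigenvector we prove only the factor $1.068$, on a different prior. We leave open the worst case for that version, and the exact long-run constant in $[0.955,\,0.99]$.

## A Supplementary material

We first record some known facts. Marginals and convolutions of log-concave functions are log-concave [16]. In the next lemma, (i)–(iii) are from [17, Section 5] and (iv) is from [18].

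**Lemma A.1.** *Let $X$ be a real log-concave variable with standard deviation $\sigma$. Then:*

*(i) $1/e\le P(X>\mathbb EX)\le1-1/e$;*

*(ii) the density of $X$ is at most $1/\sigma$;*

*(iii) $P(|X-\mathbb EX|>t\sigma)\le e^{1-t}$ for $t>0$;*

*(iv) if $X\ge0$, then $\sigma\le\mathbb EX$.*

### A.1 Proof of Theorem 3.1

Set
$$L=d^{1/4},\qquad\kappa=L/d,\qquad\eta=4(\ln d)/L,\qquad u_j=e_j+\kappa\mathbf 1,\qquad r(w)=\mathbf 1^Tw .$$
For $b\in(0,\infty)^d$, let $K(b)=\{w\in[0,1]^d:u_j^Tw\le b_j\text{ for all }j\}$. The following lemma holds for arbitrary thresholds, so we never need to follow the order of the queries.

**Lemma A.2.** *Let $d$ be large and suppose that $\beta=\min_jb_j\le1/(2\eta)$. Let $W$ be uniform on $K(b)$, with covariance $\Sigma$, and let $j$ maximize $u_j^T\Sigma u_j$. Then*
$$P(u_j^TW>\mathbb E\,u_j^TW)\le1/e+C\delta,\qquad u_j^T\Sigma u_j/\|u_j\|^2\ge(1-C\delta)\lambda_{\max}(\Sigma).$$

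*Proof.* Put $B=\beta/(1-\eta)$ and $s=B/L$. Then $B-\beta=\eta B\le1$ and $B/\kappa=ds$. Keep only the constraints indexed by $J=\{m:b_m\le B\}$, and define
$$N(w)=\max_{m\in J}\frac{u_m^Tw}{b_m},\qquad K'=\{w\ge0:N(w)\le1\}\supseteq K(b).$$
On $K'$ we have $\kappa r(w)\le\beta$. Let $W'$ be uniform on $K'$.

**Tails.** Suppose $w\in K'$ and $w_l\ge t\ge0$. Then $w-te_l\ge0$, and for $m\in J$,
$$u_m^T(w-te_l)\le b_m-\kappa t\le(1-\kappa t/B)\,b_m .$$
Hence $w-te_l\in(1-\kappa t/B)K'$. Comparing volumes gives
$$P(W'_l\ge t)\le(1-\kappa t/B)_+^d\le e^{-t/s}.\tag{4}$$
In particular, the event $E=\{\max_lW'_l\le\eta B\}$ has probability at least $1-de^{-\eta L}=1-d^{-3}$. On $E$, the point $W'$ lies in the cube, and $u_m^TW'\le\eta B+\beta=B<b_m$ for $m\notin J$. So $W'\in K(b)$ on $E$. It follows that $W$ has the law of $W'$ conditioned on an event of probability at least $1-d^{-3}$.

**Means.** We have $P(N(W')<1-\eta)=(1-\eta)^d$. On $E\cap\{N(W')\ge1-\eta\}$,
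$$\kappa r(W')\ge(1-\eta)\beta-\eta B\ge(1-3\eta)B .$$
This event has probability at least $1-\eta$, and conditioning on $W'\in K(b)$ only increases it. Thus $\mathbb E\,r(W)\ge(1-4\eta)ds$, and some index $l_*$ satisfies
$$\mathbb EW_{l_*}\ge(1-4\eta)s .\tag{5}$$

**Covariance.** Let $X$ have density proportional to $e^{-N(x)}$ on $\mathbb R_+^d$. Since $e^{-N(x)}=\int_0^\infty e^{-t}\mathbf 1\{x\in tK'\}\,dt$, the vector $X$ has the law of $\Gamma W'$, where $\Gamma$ is an independent Gamma variable of shape $d+1$.

Put $\lambda=\kappa/B=1/(ds)$. Because $b_m\le B$ for $m\in J$, the function $U=N-\lambda r$ is a maximum of linear forms with nonnegative coefficients. For $\xi\in\mathbb R^d$, define
$$G(t)=\ln\int_{\mathbb R_+^d}\exp\Big(-\lambda\sum_le^{t\xi_l}x_l-U(x)\Big)\,dx .$$
After substituting $x_l=e^{z_l}$, the integrand, including its Jacobian, is jointly log-concave in $(t,z)$. So $G$ is concave by [16], and
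$$0\ge G''(0)=\lambda^2\operatorname{Var}(\xi^TX)-\lambda\sum_l\xi_l^2\,\mathbb EX_l .$$
By (4), $\mathbb EX_l\le(d+1)s$. Therefore $\operatorname{Var}(\xi^TX)\le d(d+1)s^2\|\xi\|^2$. Conditioning on $\Gamma$ also gives $\operatorname{Var}(\xi^TX)\ge(d+1)(d+2)\operatorname{Var}(\xi^TW')$. Hence $\operatorname{Cov}(W')\preceq s^2I$.

**The selected direction.** Rescale so that $s=1$, and let $\zeta=1/(1-d^{-3})$. Passing from $W'$ to $W$ gives
$$P(W_l>t)\le\zeta e^{-t}\ \text{ for all }l,\qquad\Sigma\preceq\zeta I .\tag{6}$$
The function $g(t)=\zeta e^{-t}-P(W_{l_*}>t)$ lies between $0$ and $\zeta e^{-t}$, and (5) gives $\int_0^\infty g\le5\eta$. Splitting the next integral at $t=\ln d$,
$$\mathbb EW_{l_*}^2=2\zeta-\int_0^\infty2t\,g(t)\,dt\ge2-10\eta\ln d-\frac{2\zeta(1+\ln d)}d\ge2-C\delta .$$
Since $\mathbb EW_{l_*}\le\zeta$, we obtain $\operatorname{sd}(W_{l_*})\ge1-C\delta$.

By (6), $\operatorname{sd}(\kappa r(W))\le2d^{-1/4}$. The choice of $j$ and the triangle inequality now give
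$$\operatorname{sd}(u_j^TW)\ge\operatorname{sd}(u_{l_*}^TW)\ge1-C\delta .$$
Together with (6) and $\|u_j\|^2\le1+3d^{-1/2}$, this proves the second claim.

It also gives $\operatorname{sd}(W_j)\ge1-C\delta$, so $\mathbb EW_j\ge1-C\delta$ by Lemma A.1(iv). Finally, (6) and Lemma A.1(iii) yield
$$\begin{aligned}P(u_j^TW>\mathbb E\,u_j^TW)&\le P(W_j>\mathbb EW_j-\delta)+P\big(\kappa r(W)-\mathbb E\,\kappa r(W)>\delta\big)\\&\le\zeta e^{-1+C\delta}+e^{1-\frac12\ln^2d}\le1/e+C\delta .\qquad∎\end{aligned}$$

**Completing the proof.** Every mean cut along some $u_j$ has a positive threshold, so the user $w=0$ always responds $0$. Hence $K_n=K(b)$, where $b_j$ is the smallest threshold used so far in direction $u_j$, or $1+L$ if there is none. This cell contains $[0,\beta/(1+L)]^d$, and its volume is at most $(1-1/e)^n$. For $n\ge n_0$ we therefore have
$$\beta\le(1+L)(1-1/e)^{n/d}\le\frac{2L}{16\ln d}=\frac1{2\eta}.$$
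All the $u_j$ have the same norm, so Lemma A.2 applies to the next query. The lower bound $1/e$ is Lemma A.1(i). ∎

**Finite noise.** Fix $d$ and $n$, and take any sequence of noisy all-zero runs of length $n$ with $\min_ik_i\to\infty$. Pass to a subsequence on which the selected directions agree. By induction on $i$ and dominated convergence, the thresholds, posterior moments and response probabilities converge to those of a noiseless run with some tie-breaking rule. So the bounds of Theorem 3.1 hold for $n_0<i\le n$, with a larger $C$, once $\min_ik_i$ is large enough. (The lower bound $1/e$ holds at every noise level; see Section A.4.) The limiting thresholds are positive, so the user $w=0$ produces this run with probability tending to one.

### A.2 Proof of Proposition 3.2

Let $\rho=\sqrt\theta$ and $\kappa=1/(3\rho)$. Let $X$ be uniform on
$$Q=\{x:\ \kappa x_1\le x_2\le\rho,\ \ \kappa x_2\le x_1\le1\},$$
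whose vertices are $(0,0)$, $(1,\kappa)$, $(1,\rho)$ and $(1/3,\rho)$. The diagonal from the origin splits $Q$ into two triangles with areas in the ratio $(3\theta-1):2\theta$.

On a triangle, a linear function with vertex values $0,x,y$ has mean $(x+y)/3$ and second moment $(x^2+xy+y^2)/6$. Using $45\theta^2-35\theta+6=0$, we obtain
$$\mathbb EX_1=\frac{26\theta-6}{9(5\theta-1)}=\theta,\qquad\operatorname{Var}X_1>0.058,\qquad\operatorname{Var}X_2<0.029 .$$
By Cauchy–Schwarz, $\chi=\operatorname{Cov}(X_1,X_2)/\operatorname{Var}X_1$ lies in $(-1,1)$. Choose unit vectors $u_1,u_2$ with $u_1^Tu_2=\chi$, and define $W$ by $u_j^TW=X_j$.

Taking inner products with $u_1$ and $u_2$ shows that $\operatorname{Cov}(W)u_1=(\operatorname{Var}X_1)u_1$. The other eigenvalue is smaller, because $\operatorname{Var}X_2<\operatorname{Var}X_1$. So MCMV cuts at $x_1=\theta$.

The user $w=0$ keeps $Q\cap\{x_1\le\rho^2\}$, which is $\rho Q$ with its coordinates exchanged. In terms of $w$, this exchange is the orthogonal reflection that swaps $u_1$ and $u_2$. The new cell is thus the image of the old one under a similarity of ratio $\rho$ that fixes the user, and the step repeats forever. The statement about $T_\varepsilon$ follows from (1). ∎

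### A.3 Proof of Lemma 3.3

**Reduction to one parameter.** By reflection, assume $p=P(X>0)\le1/2$, and put $q=1-p$. Let $X_t=(\mathcal E-1)-t(\mathcal E'-1)$, where $\mathcal E,\mathcal E'$ are independent standard exponentials. Lemma 6 of [13] gives, after rescaling $X$, some $t\in[0,1]$ such that

- $P(X_t>0)=p$ and $\mathbb E|X_t|=\mathbb E|X|$;
- on each of the two half-lines, the second moment of $X$ is at most that of $X_t$.

Here $p=e^{t-1}/(1+t)$. Conditioned on being positive, $X_t$ is a standard exponential. Its two conditional means are therefore $1$ and $-p/q$. Its two conditional variances are $1$ and $v$, where the law of total variance gives
$$qv=1+t^2-p-p/q .$$
Put $g=p/(1+t)$, which decreases on $[0,1]$ from the value $1/e$. Then
$$p'=tg,\qquad(qv)'=t\big(2-g(1+q^{-2})\big)\ge t(2-5/e)\ge0 .$$
So $v$ increases from $v(0)=0.0793\ldots$ to $v(1)=1$.

The variable $X$ has the same conditional means as $X_t$, and conditional variances $v_+\le1$ and $v_-\le v$. Thus
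$$2D(X;Y)=\ln(pv_++qv_-+p/q)-p\ln v_+-q\ln v_- .$$
This expression is convex in $(\ln v_+,\ln v_-)$. At $(0,\ln v)$ its partial derivatives are $p\big(\frac1{1+t^2}-1\big)$ and $q\big(\frac v{1+t^2}-1\big)$, both nonpositive. It follows that
$$D(X;Y)\ge D(t):=\tfrac12\big(\ln(1+t^2)-q\ln v\big).$$
It suffices to bound $F(t)=0.97H(t)+0.03D(t)$, where $H(t)=-p\ln p-q\ln q$.

**The one-variable inequality.** For $t\ge0.6$ we have $H(t)\ge H(0.6)>0.6799$ and $D(t)\ge\frac12\ln1.36>0.153$. So $F(t)>0.664$ on this range.

For $t\le0.6$, put $\ell=\ln(q/p)$. Differentiation gives $H'=tg\ell$ and
$$2D'=t\Big[\frac2{1+t^2}-g(1-\ln v)-\frac{2-g(1+q^{-2})}v\Big].$$
On this range, $2/(1+t^2)>1.47$, $g(1-\ln v)<1.31$ and $q^{-2}>2.5$. Therefore
$$F'(t)\ge t\big[\,0.97\,g\ell-0.015\,(2-3.5g)/v\,\big].$$
Since $g$ and $\ell$ decrease and $v$ increases, the bracket is bounded below on an interval by evaluating $g,\ell$ at its right end and $v$ at its left end. All entries below are rounded down.

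| interval | $v$ (left) | $g$ (right) | $\ell$ (right) | bracket at least |
|---|---|---|---|---|
| $[0,\,0.1]$ | 0.0793 | 0.3360 | 0.5338 | 0.018 |
| $[0.1,\,0.15]$ | 0.0857 | 0.3231 | 0.5250 | 0.012 |
| $[0.15,\,0.2]$ | 0.0944 | 0.3120 | 0.5132 | 0.011 |
| $[0.2,\,0.3]$ | 0.1070 | 0.2938 | 0.4811 | 0.0008 |
| $[0.3,\,0.4]$ | 0.1454 | 0.2800 | 0.4388 | 0.013 |
| $[0.4,\,0.6]$ | 0.2026 | 0.2618 | 0.3270 | 0.002 |

So $F$ is nondecreasing on $[0,0.6]$. Finally, $H(0)>0.6578$ and $D(0)>0.8009$, which gives $F(0)>0.662$. ∎

### A.4 Proof of Theorem 3.4

We work in nats. Condition on $y^{i-1}$, and write $X=a_i^TW-b_i$, $Y=Y_i$, $k=k_i$ and $\sigma=\sigma_i$.

**Posterior volume.** Complete $X$ to affine coordinates $(X,U)$ with $U$ uncorrelated with $X$. Before the response, the covariance determinant in these coordinates equals $\operatorname{Var}(X)\,|\operatorname{Cov}U|$. After the response, it is at most $\operatorname{Var}(X\mid Y)\,|\operatorname{Cov}(U\mid Y)|$, by Fischer's inequality. Since $\mathbb E\operatorname{Cov}(U\mid Y)\preceq\operatorname{Cov}U$ and $\ln\det$ is concave,
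$$\tfrac12\ln|\Sigma_{i-1}|-\tfrac12\mathbb E\ln|\Sigma_i|\ge D(X;Y).\tag{7}$$

**Noise.** Write $Y=\mathbf 1\{X'>0\}$ with $X'=X+Z/k$, where $Z$ is an independent standard logistic variable, of variance $\pi^2/3$. Then $X'$ is log-concave with mean zero. So both responses have probability at least $1/e$, and Lemma 3.3 applies to $X'$.

By Lemma A.1, the density of $X'$ given $Y$ is at most $e/\sigma$. This implies $\operatorname{sd}(X'\mid Y)\ge\sigma/(e\sqrt{12})$. We also have $\operatorname{sd}(X\mid Y)\le\operatorname{sd}(X'\mid Y)+\operatorname{sd}(Z\mid Y)/k$ and $\mathbb E\operatorname{sd}(Z\mid Y)\le\pi/\sqrt3$. Hence
$$\mathbb E\ln\operatorname{sd}(X\mid Y)\le\mathbb E\ln\operatorname{sd}(X'\mid Y)+\frac{2\pi e}{k\sigma}.$$
The inequality $\ln(1+x^2)\le x$ for $x\ge0$ gives $\ln\operatorname{sd}(X')\le\ln\sigma+\pi/(2\sqrt3\,k\sigma)$. Together,
$$D(X;Y)\ge D(X';Y)-\frac{18}{k\sigma}.\tag{8}$$
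As in the proof of [1, Proposition 3.6], Lemma A.1(ii) also gives
$$I(W;Y)\ge H(Y)-\frac{\pi^2}{3k\sigma}.\tag{9}$$

**Summation.** Let $M_n=-0.97\,h_n-0.015\ln|\Sigma_n|$. By (7)–(9) and Lemma 3.3,
$$\mathbb E[M_i-M_{i-1}\mid y^{i-1}]\ge0.662-\frac4{k_i\sigma_i}.$$
Since $h_0=0$ and $|\Sigma_0|=12^{-d}$, the upper bound in (1) gives
$$M_n-M_0\le-h_n+0.015\,d\ln(\pi e/6).$$
Take expectations, use $-\mathbb Eh_n=I_n\ln2$, and divide by $\ln2$. This proves the first claim.

Without noise, $M_n-0.662\,n$ is a submartingale, and $T=T_\varepsilon$ is bounded by (3). By (1), $M_n=-\ln\operatorname{vol}K_n+O_d(1)$. Moreover $\operatorname{vol}K_T\ge\operatorname{vol}K_{T-1}/e$ and $|\Sigma_{T-1}|\ge\varepsilon^d$. So (1) gives $M_T\le\tau_\varepsilon\ln2+O_d(1)$. Optional stopping and $(\ln2)/0.662<1.048$ prove the second claim. ∎

### A.5 Proof of Theorem 3.5

Call $1-h_b(p)$ the *deficit* of a query with response probability $p$. Without noise, $n-I_n$ is the expected total deficit of the first $n$ queries. By Pinsker's inequality, the deficit is at least $\frac2{\ln2}(p-\frac12)^2$.

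**Part (a).** Klartag's theorem [15] provides numbers $\omega_d\to0$ with the following property. Every log-concave density on $\mathbb R^d$ has a one-dimensional marginal which, after standardization, is within $\omega_d$ of the standard Gaussian in total variation.

The scheme runs in episodes. Each episode picks such a direction for the current posterior and makes two mean cuts along it. If the two responses agree, it makes a third cut along the same direction.

Suppose first that the marginal is exactly Gaussian, with density $\phi$ and tail $\bar\Phi$. Up to reflection, the thresholds are $0$, $t_1=\sqrt{2/\pi}$ and $t_2=\phi(t_1)/\bar\Phi(t_1)$. The probabilities of the outer piece at the second and third cuts are
$$2\bar\Phi(t_1)\in(0.424,\,0.425),\qquad\bar\Phi(t_2)/\bar\Phi(t_1)\in(0.404,\,0.405).$$
The expected length of the episode is then below $2.425$. Its expected deficit is at least
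$$\frac2{\ln2}\big(0.075^2+0.424\cdot0.095^2\big)>0.027 .$$

By Lemma A.1(ii) and (iii), the actual standardized thresholds and response probabilities converge to these values as $\omega_d\to0$, uniformly over posteriors. So for large $d$, given any past, the expected deficit of an episode is at least $0.01$ times its expected length.

Sum over the episodes that begin within the first $n$ queries. They contain those $n$ queries and at most two more. Hence $n-I_n\ge0.01\,n-2$.

**Part (b).** Write $w=(x,y)$. We claim that under either rule every cell is a trapezoid with

- horizontal top and bottom, at distance $h$;
- lateral sides with slopes $dx/dy=s_1,s_2\in\{0,\pm\gamma\}$;
- width $m$ at mid-height, where $1/3\le m/h\le3$.

The square has this form. Any such cell has covariance $\operatorname{diag}(m^2,h^2)/12+O(\gamma h^2)$. Its mean and median cuts pass within $O(\gamma h)$ of the midpoint of its mid-height chord.

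Consequently, a horizontal cut occurs only if $m/h\le1+O(\gamma)$, and it multiplies $m/h$ by $2+O(\gamma)$. A lateral cut occurs only if $m/h\ge1-O(\gamma)$. It joins the top to the bottom and multiplies $m/h$ by $\frac12+O(\gamma)$. For small $\gamma$ this proves the claim by induction, and it shows that at most two consecutive cuts have the same type.

The covariance formula gives the variance statement of the theorem. Under EPMV each cell has area $2^{-n}$ and bounded aspect ratio, so its squared diameter is at most $C2^{-n}$. This gives the upper bound on the error.

Now consider MCMV, and call a cell *tapered* if $s_1\ne s_2$. A lateral cut of slope $s=\pm\gamma$ has a tapered child unless $s_1=s=s_2$. In that case $x-sy$ and $y$ are independent on the cell, so $\operatorname{Var}(x+sy)>\operatorname{Var}(x-sy)$, and the max-variance rule would have chosen slope $-s$. Thus every lateral cut has a tapered child, which is selected with probability at least $1/e$.

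Starting from any cell, at most two horizontal cuts precede a run of at most two lateral cuts, and a horizontal cut follows. So with probability at least $e^{-2}$, the next five queries include a horizontal cut of a tapered cell.

For that cut, the rescaled marginal of $y$ has density $1+\alpha u$ on $[-\frac12,\frac12]$, where $|\alpha|=|s_2-s_1|h/m\in[\gamma/3,\,6\gamma]$. Its mean is $\alpha/12$, and the probability above the mean is
$$\frac12+\frac\alpha{24}-\frac{\alpha^3}{288}.$$
The deficit of this query is at least $c\gamma^2$. Therefore $I_n\le n-c\gamma^2\lfloor n/5\rfloor$, and (2) gives the lower bound on the error. ∎
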